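# On Continuous Policies in the Recursive Saddle Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner and Pavoni (2004) showed that the recursive saddle point method of Marcet and Marimon can generate infeasible or suboptimal plans. In both of their examples every policy function jumps. We ask whether a policy without jumps can be wrong. We consider participation constraints, bounded continuous payoffs and finitely many shocks, and assume no concavity. If the value function is Lipschitz in the welfare weights, a continuous selection of saddle points generates a feasible plan, which is optimal if the weights stay bounded. Our main result uses first-order conditions only. Suppose there is one constraint and one capital stock, the data are smooth, and current and future capital are strict complements. Then a Lipschitz recursive solution of these conditions with bounded weights is globally optimal, provided that the Euler equation has no second solution at the lowest and at the highest capital stock. With two capital stocks we construct, for every discount factor, a Lipschitz solution which is suboptimal although its Euler equation never has a second solution.

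*Keywords:* Recursive contracts, nonconcave problems, first-order conditions.
*JEL code:* C61, C63, D86.

## 1 Introduction

Marcet and Marimon (1999, 2019), MM in what follows, make contracting problems recursive by treating accumulated Lagrange multipliers as welfare weights. Messner and Pavoni (2004) found that a plan assembled from the MM policy correspondence may violate the constraints or miss the optimum. They advised against using the method for nonconcave problems, such as default with capital accumulation, and saw little hope of checking its output afterwards.

Their two examples have a feature in common. However ties are broken, the transfer jumps when the agent's weight passes that of the principal, and the plan stays forever at this jump. Applied work, in contrast, usually reports policy functions that look continuous. In this paper we ask whether a continuous policy can be wrong.

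The question has two versions. In the first, the policy selects a global saddle point at every state. We show that, if the value function is Lipschitz in the weights and the weights are bounded, a wrong plan must land exactly on a discontinuity of the policy (Proposition 1). The argument also gives an error bound for approximate solutions (Proposition 4).

The second version is closer to practice. Studies such as Marcet and Marimon (1992) and Kehoe and Perri (2002) compute their policies from Euler equations and complementary slackness, which in a nonconcave problem are not sufficient for optimality. Our main result (Proposition 2) concerns smooth problems with one constraint, one capital stock and bounded weights. A Lipschitz solution of the first-order conditions is globally optimal if next period's capital is nondecreasing in current capital and the Euler equation has only one solution. Under strict complementarity between current and future capital, it suffices to check uniqueness at the two ends of the capital range. The result applies even when the Lagrangean of the sequential problem has no saddle point.

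One might suspect that uniqueness of the solution to the Euler equation makes the conclusion obvious. It does not: with two capital stocks the conclusion is false (Proposition 3). The difficulty is that the computed shadow prices need not be the derivatives of any value function. We show that a failure of integrability can persist only if the law of motion enlarges areas at the rate $1/\beta$. With one capital stock and one weight there is no room for this.

Earlier responses to Messner and Pavoni mostly repair the method. Cole and Kubler (2012) enlarge the state, and Marimon and Werner (2021) link the subgradients of successive periods. For nonconcave problems, Pavoni, Sleet and Messner (2018) study the dual value, while Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025) relate the functional equation to problems with lotteries. Closest to Proposition 1 is the sufficiency theorem of MM (2019), whose consistency condition holds when the value function is differentiable in the weights. We replace this by a property of the one policy that has been computed, using an envelope argument in the spirit of Milgrom and Segal (2002). These results all start from global maximization or from concavity. Proposition 2 needs neither with respect to capital.

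The idea that a continuous family of extremals certifies optimality goes back to Weierstrass; MacKay, Meiss and Stark (1989) give a version in discrete time. Amir (1985) characterizes global optimality in the nonconvex one-sector growth model, where there is one state variable and integrability is not an issue. Arnaud and Féjoz (2024) relate the integrability of invariant manifolds of conformally symplectic diffeomorphisms to the growth of areas. We adapt that idea to a random, noninvertible and merely Lipschitz law of motion with inequality constraints.

Section 2 sets up the problem, Section 3 contains the results, and Section 4 discusses their use. The example with two capital stocks is worked out in the appendix.

## 2 The Problem

Shocks $s_t$ follow a finite Markov chain with transition matrix $\pi$, and $0<\beta<1$. Given the physical state $x\in K$, the principal chooses $(k,a)\in\Gamma(x,s)\subset K\times A$, where $k$ is next period's physical state and $K$ and $A$ are compact metric spaces. He receives $r(x,k,a,s)$. The $N$ agents receive $u(x,k,a,s)\in\mathbb R^N$ and have outside options $D(x,s)\in\mathbb R^N$. These functions are continuous.

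For a state $z=(x,\mu,s)$ with $\mu\in\mathbb R^N_+$, the problem is

$$V(z)=\sup\ E\sum_{t\ge0}\beta^t(r_t+\mu\cdot u_t)\quad\text{s.t.}\quad U_t:=E_t\sum_{n\ge0}\beta^nu_{t+n}\ge D(x_t,s_t)\quad\forall t\ge0. \tag{1}$$

The examples of Messner and Pavoni have $N=1$ and $\mu=0$, with no shocks and no physical state.

For a candidate value function $W$ and an updated weight $\nu\ge\mu$, put

$$H(z;k,a,\nu)=r+\nu\cdot u-(\nu-\mu)\cdot D(x,s)+\beta E_sW(k,\nu,s').$$

We require that $W(\cdot,0,\cdot)$ be bounded and that $W$ be Lipschitz in $\mu$, uniformly in $(x,s)$. We call $W$ together with a policy $(k(z),a(z),\nu(z))$ a *$\delta$-solution* if

$$H(z;k',a',\nu(z))-\delta\ \le\ W(z)\ \le\ H(z;k(z),a(z),\nu')+\delta \tag{2}$$

for all $z$, all $(k',a')\in\Gamma(x,s)$ and all $\nu'\ge\mu$. For $\delta=0$ this is the MM functional equation with a selection from its policy correspondence.

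The policy generates a plan through $z'=(k(z),\nu(z),s')$. We write $U(z)$ for the agents' utilities under this plan, and $\gamma=\nu-\mu$ for the multiplier. We say that the *weights are bounded* if, starting from the initial state, updating by $\nu(\cdot)$ keeps every weight below some $\bar\mu$, whatever actions and shocks occur.

For any plan and any weights $\mu_{t+1}=\mu_t+\gamma_t$, substituting $u_t=U_t-\beta E_tU_{t+1}$ into $H$ gives

$$H_t-\mu_t\cdot U_t=r_t+\gamma_t\cdot(U_t-D_t)+\beta E_t\,[W(z_{t+1})-\mu_{t+1}\cdot U_{t+1}]. \tag{3}$$

**Lemma 1.** *Suppose the weights are bounded.*

*(a) If the left inequality in (2) holds at all states that can be reached from $z$, then no feasible plan is worth more than $W(z)+\delta/(1-\beta)$. This includes plans with lotteries.*

*(b) If $W\le H+\delta$ along the generated plan, then this plan is worth at least*
$$W(z)-\frac{\delta}{1-\beta}-E\sum_t\beta^t\gamma_t\cdot(U_t-D_t).$$

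*Proof.* For (a), update the weights along the given plan by $\nu(\cdot)$. In (3) use $W(z_t)\ge H_t-\delta$ and $\gamma_t\cdot(U_t-D_t)\ge0$, and iterate. The terminal term vanishes because the weights are bounded. If there are lotteries, take expectations over the current draw. Since $\gamma_t$ does not depend on it, the constraints need only hold before the draw. For (b), iterate (3) with $W(z_t)\le H_t+\delta$. $\square$

## 3 Characterizing the plans generated by continuous policies

### 3.1 Policies that select saddle points

Let $d\in\mathbb R^N$ with $\mu+d\ge0$. Consider the plan that starts at $z$ and updates the weights by $\nu(x_t,\mu_t,s_t)$, but takes the action prescribed for $(x_t,\mu_t+d,s_t)$. Let $U^d(z)$ denote the agents' utilities under this plan.

**Lemma 2.** *For a $\delta$-solution, a state $z$ and any $d$ with $\nu(z)+d\ge\mu$,*

$$d\cdot\big(u-D+\beta E_sU^d(z')\big)\ \ge\ -\frac{2\delta}{1-\beta}, \tag{4}$$

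*where $u$ and $z'$ are those prescribed by the policy at $z$.*

*Proof.* Take any state $(x,\mu,s)$ with $\mu+d\ge0$. Let $\nu$ be its updated weight, and let $(\tilde k,\tilde a)$ be the action prescribed for $(x,\mu+d,s)$. Apply the right inequality in (2) at $(x,\mu+d,s)$ with $\nu'=\nu+d$. Apply the left inequality at $(x,\mu,s)$ with the action $(\tilde k,\tilde a)$. Subtracting gives

$$W(x,\mu+d,s)-W(x,\mu,s)\le d\cdot u(x,\tilde k,\tilde a,s)+\beta E_s[W(\tilde k,\nu+d,s')-W(\tilde k,\nu,s')]+2\delta .$$

The difference in brackets is uniformly bounded, so iteration yields

$$W(x,\mu+d,s)-W(x,\mu,s)\le d\cdot U^d(x,\mu,s)+\frac{2\delta}{1-\beta}. \tag{5}$$

Now let $(k,a,\nu)$ be the policy at $z$. By (2),

$$-2\delta\le H(z;k,a,\nu+d)-H(z;k,a,\nu)=d\cdot(u-D)+\beta E_s[W(k,\nu+d,s')-W(k,\nu,s')].$$

Applying (5) at $z'$ gives (4). $\square$

**Proposition 1.** *Take a $0$-solution, and suppose that the policy is continuous at every state reached by the plan generated from $z$. Then this plan is feasible. It is optimal, and $W(z)=V(z)$, if in addition either the weights are bounded, or $W$ is convex in $\mu$ and $W(z)\ge V(z)$.*

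*Proof.* There are finitely many histories of each length. By continuity and induction, the states and actions of the plan defining $U^d$ converge along each of them to those of the generated plan as $d\to0$. Payoffs are bounded and discounted, so $U^d\to U$ at every reached state.

Put $d=\varepsilon e_i$ in (4), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $U_i\ge D_i$. If $\gamma_i>0$ we may also use $d=-\varepsilon e_i$, which gives $U_i=D_i$. Hence the plan is feasible and $\gamma_t\cdot(U_t-D_t)=0$. If the weights are bounded, Lemma 1 completes the proof.

Suppose instead that $W$ is convex in $\mu$. At a reached state, convexity and (5) imply that for $\tau>0$

$$W(x,\mu,s)-W(x,0,s)\le\frac{W(x,\mu+\tau\mu,s)-W(x,\mu,s)}{\tau}\le\mu\cdot U^{\tau\mu}(x,\mu,s).$$

Letting $\tau\downarrow0$ shows that $W(z_t)-\mu_t\cdot U_t$ is bounded above. Iterating (3) with $H_t=W(z_t)$ then shows that the plan is worth at least $W(z)\ge V(z)$. $\square$

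The second alternative holds when $W$ is the value of the sequential dual problem, so unbounded weights are covered as well.

### 3.2 Policies that only solve first-order conditions

For the rest of this section $N=1$, the set $K$ is a box in $\mathbb R^n$, and $\Gamma=K\times A$. Weights lie in a nondegenerate compact interval $M\subset\mathbb R_+$. Define

$$R(x,k,\mu,s)=\max_{a\in A}\ \{r(x,k,a,s)+\mu u(x,k,a,s)\}.$$

We assume that $R$ and $D$ have Lipschitz first derivatives on $K\times K\times M$ and on $K$. We impose no curvature in $x$ or $k$. For interior $\mu$ every maximizer satisfies $u=R_\mu$, and by compactness some maximizer does so at the ends of $M$. We always let $a$ be such a maximizer.

A usual algorithm solves the Euler equation at an unchanged weight and raises the weight if the constraint is violated. Its output consists of an investment rule $h(x,\nu,s)\in K$, a threshold $m(x,s)\in M$, and the agent's utility $U(x,\mu,s)$. At $z=(x,\mu,s)$ put

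$$\nu=\max\{\mu,m(x,s)\},\qquad k=h(x,\nu,s),\qquad p(z)=R_x(x,k,\nu,s)-(\nu-\mu)D_x(x,s).$$

Thus $p$ is the shadow price of capital. For arbitrary $(x,k,\nu,s)$ let

$$\Delta(x,k,\nu,s)=R_k(x,k,\nu,s)+\beta E_s\,p(k,\nu,s').$$

We say that $k$ *solves the Euler equation* at $(x,\nu,s)$ if $\Delta(x,k,\nu,s)\cdot(k'-k)\le0$ for all $k'\in K$. At an interior point this means $\Delta=0$.

A *first-order solution* is a triple $(h,m,U)$ of Lipschitz functions such that, at all states,

$$U(z)=R_\mu(x,k,\nu,s)+\beta E_sU(k,\nu,s'), \tag{6a}$$
$$U(z)\ge D(x,s),\qquad(\nu-\mu)\,(U(z)-D(x,s))=0, \tag{6b}$$
$$h(x,\nu,s)\ \text{solves the Euler equation at every }(x,\nu,s). \tag{6c}$$

By (6a), $U$ is the agent's actual utility under the generated plan. By (6b), the plan is feasible. No value function appears in the definition.

**Proposition 2.** *Let $K=[\underline k,\bar k]$ be an interval, and let $(h,m,U)$ be a first-order solution.*

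*(a) Suppose that $h$ is nondecreasing in $x$ and that $h(x,\nu,s)$ is always the only solution of the Euler equation. Then from every state with $\mu\in M$ the generated plan is optimal, even among plans with lotteries. At these states $V_x=p$ and $V_\mu=U$, and the policy is a saddle point of $H$ for $W=V$.*

*(b) Suppose that $R_k$ is strictly increasing in $x$. Then the hypotheses of (a) hold as soon as, for every $(\nu,s)$, the Euler equation has only one solution at $x=\underline k$ and at $x=\bar k$.*

*Proof of (a).* We first show that $(p,U)$ is a gradient, and then use its potential as a value function. On the rectangle $\Omega=K\times M$, define the Lipschitz maps

$$\omega_s=(p,U)(\cdot,\cdot,s),\qquad\bar\omega_s=\sum_{s'}\pi(s'|s)\,\omega_{s'},$$
$$T_s(x,\mu)=(k,\nu),\qquad\ell_s(x,\mu)=R(x,k,\nu,s)-\gamma D(x,s).$$

Let $J_s$ be the Jacobian matrix of $T_s$, which exists almost everywhere.

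*Step 1: an identity for the shadow prices.* By the chain rule and (6a), almost everywhere

$$\nabla\ell_s+\beta J_s^{\top}(\bar\omega_s\circ T_s)=\omega_s+\Delta\,\nabla k+(U-D)\,\nabla\gamma .$$

The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. We have $\Delta\ne0$ only where $k\in\{\underline k,\bar k\}$, and $U\ne D$ only where $\gamma=0$. Therefore

$$\omega_s=\nabla\ell_s+\beta J_s^{\top}(\bar\omega_s\circ T_s)\qquad\text{a.e.} \tag{7}$$

*Step 2: the law of motion does not enlarge total area.* Where $\mu<m(x,s)$, the map $T_s$ does not depend on $\mu$, so $\det J_s=0$. Where $\mu>m(x,s)$, we have $T_s=(h(x,\mu,s),\mu)$, so $\det J_s=h_x\ge0$. The graph of $m$ has measure zero. For each fixed $\mu$, substitute $k=h(x,\mu,s)$, which is monotone and Lipschitz in $x$. For every continuous function $f$ we obtain

$$\int_\Omega|f\circ T_s|\,|\det J_s|\ \le\ \int_\Omega|f|. \tag{8}$$

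*Step 3: the curl vanishes.* For a vector field $\omega=(\omega^1,\omega^2)$ write $\operatorname{curl}\omega=\partial_x\omega^2-\partial_\mu\omega^1$. The curl of a Lipschitz field is a bounded function. Let $\psi$ be smooth, with compact support in the interior of $\Omega$ and $|\psi|\le1$, and put $\nabla^\perp\psi=(\psi_\mu,-\psi_x)$. Integration by parts gives

$$\int\psi\operatorname{curl}\omega_s=\int\omega_s\cdot\nabla^\perp\psi,\qquad\int\nabla\ell_s\cdot\nabla^\perp\psi=0 .$$

Extend $\bar\omega_s$ to a Lipschitz field on $\mathbb R^2$ and mollify it. This yields smooth fields $w_j$ such that $w_j\to\bar\omega_s$ uniformly on $\Omega$ and $\operatorname{curl}w_j\to\operatorname{curl}\bar\omega_s$ in $L^1(\Omega)$. For each $j$,

$$\int J_s^{\top}(w_j\circ T_s)\cdot\nabla^\perp\psi=\int\psi\,\big((\operatorname{curl}w_j)\circ T_s\big)\det J_s .$$

For smooth $T_s$ this follows from the chain rule and integration by parts. It extends to Lipschitz $T_s$ by mollification, because the mollified maps converge uniformly and their Jacobians converge boundedly almost everywhere.

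By (8), the right side is at most $\|\operatorname{curl}w_j\|_{L^1(\Omega)}$ in absolute value. Let $j\to\infty$, use (7), and take the supremum over $\psi$:

$$\|\operatorname{curl}\omega_s\|_{L^1}\le\beta\,\|\operatorname{curl}\bar\omega_s\|_{L^1}\le\beta\max_{s'}\|\operatorname{curl}\omega_{s'}\|_{L^1}.$$

These norms are finite and $\beta<1$, so they are all zero.

*Step 4: a value function.* A Lipschitz field with zero curl on a rectangle is a gradient. Hence $\omega_s=\nabla W(\cdot,\cdot,s)$ for a continuously differentiable $W$. By (7), the Lipschitz function

$$W(\cdot,\cdot,s)-\ell_s-\beta E_sW(T_s(\cdot,\cdot),s')$$

has zero gradient almost everywhere, so it equals a constant $c_s$. Subtracting the vector $(I-\beta\pi)^{-1}c$ from $W$ makes all these constants zero. Then $W(z)=H(z;k,a,\nu)$ at the policy.

*Step 5: optimality.* The function $k'\mapsto R(x,k',\nu,s)+\beta E_sW(k',\nu,s')$ has derivative $\Delta$. Its global maximizer solves the Euler equation, and so equals $h(x,\nu,s)$. Thus the left inequality in (2) holds with $\delta=0$. The weights stay in $M$, so Lemma 1 and (6b) show that the generated plan is optimal and that $W=V$ for $\mu\in M$.

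Finally, the plan generated from $(k,\nu,s')$ remains feasible at any other weight $\nu'\ge0$. Hence

$$V(k,\nu',s')\ge V(k,\nu,s')+(\nu'-\nu)U(k,\nu,s').$$

For $\nu'\ge\mu$, conditions (6a) and (6b) now give

$$H(z;k,a,\nu')-H(z;k,a,\nu)\ge(\nu'-\nu)(U-D)\ge0 .$$

This is the other half of the saddle point property.

*Proof of (b).* Fix $(\nu,s)$ and drop them from the notation. Put $k_0=h(\underline k)$ and $k_1=h(\bar k)$.

If $k_0>\underline k$, then $\underline k$ does not solve the Euler equation at $x=\underline k$, so $\Delta(\underline k,\underline k)>0$. Moreover $\Delta(\underline k,\cdot)$ has no zero in $(\underline k,k_0)$. Hence $\Delta(\underline k,k)>0$ for $k<k_0$. In the same way $\Delta(\underline k,k)<0$ for $k>k_0$, and $\Delta(\bar k,\cdot)$ is positive below $k_1$ and negative above it.

Since $\Delta$ is strictly increasing in $x$, it follows that $k_0\le k_1$. It also follows that, for every $x$, the function $\Delta(x,\cdot)$ is positive below $k_0$ and negative above $k_1$. In particular $h(x)\in[k_0,k_1]$.

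Now let $k\in(k_0,k_1)$. By continuity, $h$ takes the value $k$ at some point $x_k$, and there $\Delta(x_k,k)=0$. Strict monotonicity of $\Delta$ makes $x_k$ unique. Thus $h<k$ to the left of $x_k$ and $h>k$ to its right. As this holds for every such $k$, the function $h$ is nondecreasing. We also obtain

$$\operatorname{sign}\Delta(x,k)=\operatorname{sign}\,(h(x)-k)\qquad\text{for all }k\notin\{k_0,k_1\}.$$

It remains to exclude $k_0$ and $k_1$ as second solutions. If $h(x)>k_0$, choose $x'<x$ with $h(x')>k_0$. Letting $k\downarrow k_0$ gives $\Delta(x',k_0)\ge0$, and hence $\Delta(x,k_0)>0$. Symmetrically, $\Delta(x,k_1)<0$ if $h(x)<k_1$. So $h(x)$ is the only solution. $\square$

Strictly convex adjustment costs are a standard source of the complementarity in (b). The check at the end points cannot simply be dropped. Take $u=D=0$ and $R=B(k)+\varepsilon xk$, where $B'(\underline k)<0$ and $B(\bar k)>B(\underline k)$. For small $\varepsilon>0$, the rule $h\equiv\underline k$ satisfies (6a)–(6c) and is not optimal.

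The proof of (b) works unchanged, however, if $x$ ranges over a larger interval. Suppose that $x$ and $k$ interact only through a quadratic adjustment cost. For large $|x|$ the only solution of the Euler equation is then a corner. In this case no check is needed: *every first-order solution whose investment rule extends to a continuous solution of the Euler equation for all real $x$ is optimal.*

With several capital stocks, the natural counterpart of a monotone investment rule is one that is one-to-one. This is not enough.

**Proposition 3.** *For every $\beta\in(0,1)$ there is a problem with two capital stocks, one constraint, $M=[0,1]$, four i.i.d. shocks and infinitely differentiable data that has a first-order solution with the following properties. The Euler equation has exactly one solution at every $(x,\nu,s)$, and $h(\cdot,\nu,s)$ is one-to-one for every $\nu<1$. Yet the plan generated from $(x,0,s)$ is suboptimal for every interior $x$ and every $s$.*

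The proof is in the appendix.

## 4 Discussion

### 4.1 What can be checked ex post?

A numerical policy is often continuous by construction, but it solves the equations only approximately. Continuity must therefore be weighed against the size of the residual. Santos (2000) bounds errors in terms of residuals under strong concavity. Lemma 2 gives a bound that needs no concavity.

Fix $\varepsilon>0$. Let $\sigma$ be the supremum of $|U_i^{\pm\varepsilon e_i}-U_i|$ over the agents, the reached states, and the signs for which it is defined. Computing $\sigma$ takes $2N$ further policy evaluations and no optimization. Let $C$ bound $|U_i-D_i|$.

**Proposition 4.** *Take a $\delta$-solution whose weights are bounded by $\bar\mu$, and put*
$$\eta=\sigma+\frac{2\delta}{(1-\beta)\varepsilon}.$$
*The generated plan violates no constraint by more than $\eta$. It is worth at least*
$$V(z)-N\bar\mu\eta-\frac{2\delta+N\varepsilon C}{1-\beta}.$$

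*Proof.* Inequality (4) with $d=\varepsilon e_i$ gives $U_i-D_i\ge-\eta$. If $\gamma_i\ge\varepsilon$, then (4) with $d=-\varepsilon e_i$ gives $U_i-D_i\le\eta$. If $\gamma_i<\varepsilon$, then $\gamma_i(U_i-D_i)\le\varepsilon C$. Along every history each agent's multipliers sum to at most $\bar\mu$. Hence

$$E\sum_t\beta^t\gamma_t\cdot(U_t-D_t)\le N\bar\mu\eta+\frac{N\varepsilon C}{1-\beta}.$$

Now combine the two parts of Lemma 1. $\square$

Suppose, for example, that there is no physical state and that the prescribed utilities have Lipschitz constant $L$ in the weights. Then $\sigma\le L\varepsilon/(1-\beta)$, and the best choice of $\varepsilon$ gives $\eta\le2\sqrt{2L\delta}/(1-\beta)$. A sizeable violation therefore requires a large residual or a steep policy.

For first-order methods there is a qualitative counterpart. Suppose that refining the approximation drives the residuals in (6a)–(6c) uniformly to zero while the Lipschitz constants stay bounded. By the Arzelà–Ascoli theorem, a subsequence converges to a first-order solution. Under strict complementarity, this limit is optimal if it passes the check at the end points.

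### 4.2 Is a sequential saddle point needed?

Proposition 2 reaches problems that the classical Lagrangean argument does not. Consider a risk neutral lender and a borrower who can default and keep the capital. There are no shocks, $0<\alpha<1$, and

$$r=x^\alpha-k-a,\qquad u=\log a,\qquad D(x)=D_0+\kappa\log x,\qquad\kappa=\frac{\alpha}{1-\alpha\beta}.$$

Here $D$ is the value of autarky. With $m(x)=(1-\alpha\beta)x^\alpha$, it satisfies $D(x)=\log m(x)+\beta D(\alpha\beta x^\alpha)$. Let $\bar k=(\alpha\beta)^{1/(1-\alpha)}$, let $0<\underline k<\bar k$, and let $A=M=m(K)$. Then $R=x^\alpha-k+\mu\log\mu-\mu$. Put

$$h(\nu)=\beta\kappa\nu,\qquad U(x,\mu)=D\big(m^{-1}(\max\{\mu,m(x)\})\big).$$

Since $h(m(x))=\alpha\beta x^\alpha\in[x,\bar k]$, we have $m(h(\nu))\ge\nu$, and (6a) and (6b) follow. Moreover

$$\Delta=-1+\beta\kappa\,\frac{\min\{m(k),\nu\}}{k},$$

which is strictly decreasing in $k$ and vanishes at $h(\nu)$. By Proposition 2(a), the policy is optimal and is a recursive saddle point at every state. From $(\underline k,m(\underline k))$ it reproduces autarky, as one would expect from Bulow and Rogoff (1989).

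Now let $k$ be the first capital stock chosen. The terms of the sequential Lagrangean that contain it are $\beta k^\alpha-k-\beta\gamma_1\kappa\log k$. Whatever the multiplier $\gamma_1$, their second derivative in $\log k$ is $\alpha^2\beta k^\alpha-k$. For small $\underline k$, this is positive at the interior optimal choice $k=\alpha\beta\underline k^\alpha$. So the optimal plan does not maximize the Lagrangean for any multipliers. If a sequential saddle point existed, every optimal plan would maximize the Lagrangean at its multipliers. Hence none exists.

### 4.3 Why does the number of capital stocks matter?

The Euler equation tests deviations that return to the original path after one period. It does not say that $p$ is the derivative of the value obtained by following the policy. By (7), any curl of $(p,U)$ today must be matched by a curl tomorrow which, integrated over the image, is larger by the factor $1/\beta$.

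With one capital stock, the states at which the constraint binds are mapped to a curve, and the other states are mapped without folding. The curl therefore has nowhere to grow. With two stocks, the constraint binds on a surface. The policy can wind this surface over itself several times while remaining one-to-one at each weight below the highest, because different layers carry different weights. The example in the appendix does exactly this.

## 5 Conclusion

The wrong solutions found by Messner and Pavoni come with a visible symptom. Under the conditions of Proposition 1, a policy that selects saddle points can go wrong only by reaching one of its own discontinuities. With one constraint and one capital stock, under the conditions of Proposition 2, a Lipschitz policy need only satisfy the first-order conditions.

With two capital stocks, first-order conditions can give a wrong plan with no jump and no second solution of the Euler equation. Our example is artificial and says nothing against any particular calibration. It shows that such models need a further check, for instance the one in Proposition 4.

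We do not know whether Proposition 2 holds with one capital stock and several constraints, or for policies that are continuous but not Lipschitz. We have also not treated the implementability constraints of Ramsey problems.

## 6 References

AMIR, R. (1985): "A Characterization of Globally Optimal Paths in the Non-Classical Growth Model"; *Cowles Foundation Discussion Paper*.

ARNAUD, M.-C. AND J. FÉJOZ (2024): "Invariant Submanifolds of Conformal Symplectic Dynamics"; *Journal de l'École polytechnique, Mathématiques*, Vol. 11.

BLOISE, G. AND P. SICONOLFI (2022): "A Negishi Approach to Recursive Contracts"; *Econometrica*, Vol. 90.

BULOW, J. AND K. ROGOFF (1989): "Sovereign Debt: Is to Forgive to Forget?"; *American Economic Review*, Vol. 79.

COLE, H. AND F. KUBLER (2012): "Recursive Contracts, Lotteries and Weakly Concave Pareto Sets"; *Review of Economic Dynamics*, Vol. 15.

KEHOE, P. AND F. PERRI (2002): "International Business Cycles with Endogenous Incomplete Markets"; *Econometrica*, Vol. 70.

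MACKAY, R. S., J. D. MEISS AND J. STARK (1989): "Converse KAM Theory for Symplectic Twist Maps"; *Nonlinearity*, Vol. 2.

MARCET, A. AND R. MARIMON (1992): "Communication, Commitment, and Growth"; *Journal of Economic Theory*, Vol. 58.

MARCET, A. AND R. MARIMON (1999): "Recursive Contracts"; *Universitat Pompeu Fabra Working Paper* 337.

MARCET, A. AND R. MARIMON (2019): "Recursive Contracts"; *Econometrica*, Vol. 87.

MARIMON, R. AND J. WERNER (2021): "The Envelope Theorem, Euler and Bellman Equations, without Differentiability"; *Journal of Economic Theory*, Vol. 196.

MESSNER, M. AND N. PAVONI (2004): "On the Recursive Saddle Point Method"; *IGIER Working Paper* 255.

MILGROM, P. AND I. SEGAL (2002): "Envelope Theorems for Arbitrary Choice Sets"; *Econometrica*, Vol. 70.

PAVONI, N., C. SLEET AND M. MESSNER (2018): "The Dual Approach to Recursive Optimization: Theory and Examples"; *Econometrica*, Vol. 86.

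SANTOS, M. S. (2000): "Accuracy of Numerical Solutions Using the Euler Equation Residuals"; *Econometrica*, Vol. 68.

SHEN, C., F. KÜBLER AND Z. ZHOU (2025): "Recursive Contracts in Non-Convex Environments"; arXiv:2511.20303.

## 7 Appendix

Here we prove Proposition 3. We choose the policy first and then construct payoffs for which it solves the first-order conditions. Subscripts $1$ and $2$ denote coordinates.

Let $K=[0,1]\times[-1,1]$, $A=M=[0,1]$ and $D=0$. Shocks are i.i.d. and uniform on $\{0,1,2,3\}$.

*The policy.* Put $m(x)=1-x_1$. For $0<\varepsilon\le\beta/4$ define

$$\rho=\big(3+x_2-\varepsilon(\nu-m(x))\big)^{-1/2},\qquad\varphi=\frac{2(3+x_2)^2}{\beta}+\frac{s\pi}{2},$$

$$h_1=\tfrac12(1-\nu)(1+\rho\cos\varphi),\qquad h_2=\rho\sin\varphi ,$$

where $\pi$ now denotes the usual constant. Since $0<\rho<1$, we have $|h_2|<1$ and $0\le h_1\le1-\nu$, with $h_1>0$ if $\nu<1$. In particular $h\in K$ and

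$$m(h(x,\nu,s))\ge\nu. \tag{9}$$

For $\nu<1$, the value of $h$ determines $\rho$, and it determines $\varphi$ modulo $2\pi$. Suppose that $x$ and $x'$ have the same image. Equality of $\rho$ gives $|x_2-x_2'|=\varepsilon|x_1-x_1'|\le\varepsilon$. The two angles then differ by at most $16\varepsilon/\beta<2\pi$, so they are equal. Hence $x_2=x_2'$ and $x_1=x_1'$, and $h(\cdot,\nu,s)$ is one-to-one.

*The payoffs.* With $h=h(x,\nu,s)$, let

$$R(x,k,\nu,s)=\frac L2\Big[(\nu-m(x))^2-|k-h|^2\Big]-h_1(k_2-h_2)-\int_{m(x)}^{\nu}(h_1\,\partial_\nu h_2)(x,t,s)\,dt .$$

Its second derivative in $\nu$ equals

$$L\big[1-|\partial_\nu h|^2+(k-h)\cdot\partial_\nu^2h\big]$$

plus a bounded term that does not depend on $L$. At $\varepsilon=0$ we would have $\partial^2_\nu h=0$ and $|\partial_\nu h|^2\le(1+2^{-1/2})^2/4<3/4$. Fix $\varepsilon>0$ so small that the bracket exceeds $1/5$ everywhere. For all large $L$ we then have $R_{\nu\nu}>0$. Define

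$$u(x,k,a,s)=R_\nu(x,k,a,s),\qquad r(x,k,a,s)=R(x,k,a,s)-a\,u(x,k,a,s).$$

By strict convexity, $r+\nu u$ is maximized only at $a=\nu$, and the maximum is $R(x,k,\nu,s)$.

*The first-order conditions.* At $k=h(x,\nu,s)$, differentiation gives

$$R_\nu=L(\nu-m(x)),\qquad R_k=(0,-h_1). \tag{10}$$

Put $U(x,\mu,s)=L\max\{\mu-m(x),0\}$. By (9), next period's $U$ is always zero, so (6a) and (6b) hold.

To compute $p$, write $\hat h(x,s)=h(x,m(x),s)$. If $\mu\le m(x)$, then $\nu=m(x)$ and

$$p=R_x=h_1\,(\nabla_xh_2+\partial_\nu h_2\,\nabla m)=\hat h_1\nabla\hat h_2 .$$

For $\nu=m(x)$ and given $s$, both $\rho$ and $\varphi$ are functions of $x_2$ alone, and $\rho^2\varphi'=4/\beta$. Thus $p_1=0$ and

$$p_2=\tfrac12x_1(1+\rho\cos\varphi)(\rho'\sin\varphi+\rho\varphi'\cos\varphi).$$

Over the four shocks, $\sin\varphi$, $\cos\varphi$ and $\sin\varphi\cos\varphi$ average to zero, while $\cos^2\varphi$ averages to $1/2$. So $p_2$ averages to $x_1\rho^2\varphi'/4=x_1/\beta$. We conclude that

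$$\beta E\,p(k,\nu,s')=(0,k_1)\qquad\text{whenever }m(k)\ge\nu .$$

Together with (9) and (10), this gives $\Delta=0$ at $k=h$, which is (6c).

*Uniqueness.* At a general state,

$$p(x,\mu,s)=L\max\{\mu-m(x),0\}\,e_1+q(x,\mu,s),$$

where $q$ does not depend on $L$ and has some Lipschitz constant $Q$. Also $R_k=-L(k-h)-(0,h_1)$. For fixed $(x,\nu,s)$ it follows that

$$\big(\Delta(k)-\Delta(k')\big)\cdot(k-k')\le-\big((1-\beta)L-Q\big)\,|k-k'|^2 .$$

If $k$ and $k'$ both solve the Euler equation, the left side is nonnegative. Taking $L>Q/(1-\beta)$ therefore forces $k=k'$.

*Suboptimality.* Start from any state with $\mu=0$. By (9), the updated weight equals $m(x)$ in every period. At such a weight the policy gives $R=0$ and $u=0$, hence $r=0$. So the generated plan pays both parties zero in every period.

Now let $x$ be interior, so that $\nu=m(x)\in(0,1)$. In the first period choose $k(\tau)=h-\tau e_2$, which lies in $K$ for small $\tau>0$. Since $R_{\nu\nu}>0$, the implicit function theorem provides a smooth $a(\tau)$ with $a(0)=\nu$ and $u(x,k(\tau),a(\tau),s)=0$. From the second period on, follow the plan generated from $(k(\tau),0,s')$.

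The agent receives zero in every period, so the new plan is feasible. The principal receives $R(x,k(\tau),a(\tau),s)$ in the first period and zero afterwards. This payoff is zero at $\tau=0$, and by (10) its derivative there is $h_1>0$. For small $\tau>0$ the new plan is therefore strictly better. $\square$
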